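\documentclass[11pt,leqno]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\vecsym}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{A Short Proof of Global Stability for the Scalar Moment Equations\\
of a Stabilized Ensemble Kalman Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Armbruster, Herty and Visconti modified the continuous--time Ensemble Kalman
Inversion (EKI) by a covariance inflation, with parameter $\alpha$, and a
relaxation term, with parameter $\beta$. Their main stability result concerns
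the moment equations of the one--dimensional linear problem with unit
coefficients. It states that, for $\alpha<1$ and $\beta<1$, every solution with
positive initial variance tends to the target equilibrium. We prove this by an
integrating factor and one inequality, in place of linearization, a Lyapunov
function and the Poincar\'e--Bendixson Theorem. The proof gives explicit bounds
and covers every $\alpha\leq1$ and every nonnegative, locally Lipschitz
inflation. If the inflation does not vanish at the target, it also leads to the
exact exponential rates. A separate energy estimate gives exponential
convergence of the ensemble in any dimension, for an injective linear model, a
positive definite inflation and $\beta$ below the spectrum of the Hessian of the
least--squares functional.
\end{abstract}

\paragraph{Mathematics Subject Classification (2020)} 34D23 (Global stability),
65N21 (Inverse problems), 93E11 (Filtering)

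\paragraph{Keywords} Ensemble Kalman inversion, moment equations, covariance
inflation, global asymptotic stability

\section{Introduction} \label{sec:introduction}

This paper is concerned with the long--time behavior of a stabilized form of the
Ensemble Kalman Inversion (EKI). The EKI, due to Iglesias, Law and
Stuart~\cite{ILS}, treats an inverse problem by evolving a collection of
candidate solutions, which interact through their empirical covariance.

To fix the notation, suppose that a control $\vec{u}\in\R^d$ is to be identified
from data $\vec{y}=\vec{G}\vec{u}+\vecsym{\eta}\in\R^K$. Here
$\vec{G}\in\R^{K\times d}$ is a linear forward model, and the noise
$\vecsym{\eta}$ has positive definite covariance $\vecsym{\Gamma}^{-1}$. In
continuous time the EKI is a gradient flow for
\begin{equation} \label{eq:Phi}
	\Phi(\vec{u})=\frac12\left\|\vecsym{\Gamma}^{\frac12}
	(\vec{y}-\vec{G}\vec{u})\right\|^2,
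\end{equation}
preconditioned by the covariance of the ensemble~\cite{SS}. Its mean--field
limit and moment equations are studied in~\cite{HV}, and its closed--form
solution in~\cite{BW}. The preconditioner degenerates as the ensemble
collapses, so that convergence is only algebraic. Remedies include additive
inflation of the covariance~\cite{SS,CSW}, inflation that preserves the span of
the ensemble~\cite{W}, and second--order dynamics with repulsion~\cite{HPV}.

Armbruster, Herty and Visconti~\cite{AHV} combine an additive inflation,
weighted by $1-\alpha$, with a relaxation term weighted by $\beta$. Their main
result~\cite[Proposition~3.3]{AHV} concerns the first two moments $(m,E)$ for
$d=K=1$, $G=\Gamma=1$ and the inflation $(1-\alpha)m^2$. It says that, if
$\alpha<1$ and $\beta<1$, every solution with $E(0)>m(0)^2$ converges to
$F_y=(y,y^2)$. Their argument is a phase--plane analysis. Local stability comes
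from the Hartman--Grobman Theorem. The global statement is then deduced from the
direction of the field on the parabola $E=m^2$, a Lyapunov function, boundedness
of the orbits and the Poincar\'e--Bendixson Theorem. The survey~\cite{HIV} refers
to~\cite{AHV} for the analysis, and we are not aware of another proof.

We replace this argument by a direct computation, given in
Theorem~\ref{th:main}. The error of the mean and the variance are both explicit
exponentials of one function $\tau(t)$, the time integral of the inflated
variance. Since the inflated variance is at least the variance, $\tau$ grows at
least logarithmically. Global existence, positivity of the variance, stability
and convergence all follow from this one bound. The only fact from the theory of
differential equations that we use is that a locally Lipschitz field has unique
local solutions, which can be continued while they are bounded. The proof also
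avoids a step of~\cite{AHV} that fails as written: the Lyapunov function
suggested there is not monotone along all admissible solutions, see
Section~\ref{ssec:exMoments}.

The ingredients have precedents. The equation for the variance appears
in~\cite[Section~3.1.1]{AHV}, where it serves to discuss rates after stability
has been asserted. For the method without stabilization, the variance and the
orbits are computed explicitly in~\cite[Section~2.4]{AHV}, and Bungert and
Wacker~\cite{BW} express the mean through powers of the covariance in any
dimension. Absorbing a scalar factor of a vector field into the time variable is
a textbook device~\cite{Perko}. Our contribution is to observe that this device,
together with the comparison of the two variances, proves the whole theorem for
the stabilized system.

Section~\ref{sec:preliminary} states the equations.
Section~\ref{sec:stability} contains the proof, followed by two complements on
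decay rates and on the ensemble in higher dimension; the main theorem depends on
neither. Section~\ref{sec:examples} gives explicit examples that delimit the
results, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on the Stabilized Ensemble Kalman Inversion}
\label{sec:preliminary}

\subsection{Formulation of the Method}

For an ensemble $\vec{u}^1,\dots,\vec{u}^J\in\R^d$ we write
\[
	\bar{\vec{u}}=\frac1J\sum_{j=1}^J\vec{u}^j,\qquad
	\vec{e}^j=\vec{u}^j-\bar{\vec{u}},\qquad
	\vec{C}=\frac1J\sum_{j=1}^J\vec{e}^j(\vec{e}^j)^T .
\]
With a symmetric inflation matrix $\vecsym{\Sigma}$ and $\alpha,\beta\in\R$, the
method of~\cite{AHV} for a linear model reads
\begin{equation} \label{eq:ensemble}
	\ddt\vec{u}^j=-\tilde{\vec{C}}\,\nabla\Phi(\vec{u}^j)
	+\beta\,\tilde{\vec{C}}\,\vec{e}^j,\qquad
	\tilde{\vec{C}}=\vec{C}+(1-\alpha)\vecsym{\Sigma}.
\end{equation}
The classical continuous--time EKI is the case $\alpha=1$, $\beta=0$.

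\subsection{The Moment Equations}

Let $d=K=1$ and $G=\Gamma=1$; scalars are written in normal font. Denote by $m$
and $E$ the averages of $u^j$ and $(u^j)^2$. Multiplying~\eqref{eq:ensemble} by
$1$ and by $2u^j$ and averaging gives
\begin{equation} \label{eq:moments}
	\begin{aligned}
		\ddt m&=\tilde C\,(y-m), & C&=E-m^2,\\
		\ddt E&=2\tilde C\,(ym-E+\beta C),\qquad & \tilde C&=C+(1-\alpha)\sigma .
	\end{aligned}
\end{equation}
This is the system that~\cite{AHV} derives from the mean--field equation and
analyzes with $\sigma=m^2$. Throughout, we allow $\sigma=\sigma(m,E)$ to be any
nonnegative, locally Lipschitz function on $\R^2$. This includes $\sigma=m^2$
and the positive constants. We write $m_0$, $E_0$, $C_0$ for the values at
$t=0$.

\begin{mydef} \label{def:admissible}
	An initial condition of~\eqref{eq:moments} is admissible if $C_0>0$. The
	target equilibrium $F_y=(y,y^2)$ is globally asymptotically stable if
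	\begin{enumerate}
		\item[(i)] every solution with admissible initial condition exists for
		all $t\geq0$ and tends to $F_y$;
		\item[(ii)] these solutions remain in any prescribed neighborhood of
		$F_y$, provided they start sufficiently close to $F_y$.
	\end{enumerate}
\end{mydef}

The assertion of~\cite[Proposition~3.3]{AHV} is~(i). Put $b=1-\beta$. Since
$\dot C=\dot E-2m\dot m=2\tilde C\,(m^2-E+\beta C)$, system~\eqref{eq:moments} is
equivalent to
\begin{equation} \label{eq:centered}
	\ddt(m-y)=-\tilde C\,(m-y),\qquad \ddt C=-2b\,\tilde C\,C .
\end{equation}
The change of variables $(m,E)\mapsto(m-y,C)$ is a diffeomorphism of $\R^2$
which sends $F_y$ to the origin.

\section{Stability of the Dynamics} \label{sec:stability}

\subsection{Global Stability of the One--Dimensional Moment Equations}

\begin{theorem} \label{th:main}
	Let $\alpha\leq1$ and $\beta<1$. Every solution of~\eqref{eq:moments} with
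	admissible initial condition exists for all $t\geq0$ and satisfies
	\begin{equation} \label{eq:bounds}
		|m(t)-y|\leq\frac{|m_0-y|}{(1+2bC_0t)^{1/(2b)}},\qquad
		0<C(t)\leq\frac{C_0}{1+2bC_0t}.
	\end{equation}
	In particular, $F_y$ is globally asymptotically stable.
\end{theorem}

\begin{proof}
	On the maximal interval of existence $[0,T)$ set
	$\tau(t)=\int_0^t\tilde C\,\dd s$. By~\eqref{eq:centered}, the products
	$e^{\tau}(m-y)$ and $e^{2b\tau}C$ have zero derivative. Hence
	\begin{equation} \label{eq:solution}
		m(t)-y=(m_0-y)\,e^{-\tau(t)},\qquad C(t)=C_0\,e^{-2b\tau(t)} .
	\end{equation}
	Since $b>0$ and $\tilde C\geq C$,
	\[
		\ddt e^{2b\tau}=2b\,\tilde C\,e^{2b\tau}\geq2b\,C\,e^{2b\tau}=2bC_0,
		\qquad\text{so that}\qquad e^{2b\tau(t)}\geq1+2bC_0t .
	\]
	Inserting this in~\eqref{eq:solution} gives~\eqref{eq:bounds} on $[0,T)$.
	The solution is therefore bounded, and $T=\infty$. The upper bounds
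	in~\eqref{eq:bounds} tend to zero, which is~(i), and never exceed $|m_0-y|$
	and $C_0$, which gives~(ii).
\end{proof}

For $\sigma=m^2$ and $y\neq0$, the point $(m,E)=(0,0)$ is a second equilibrium
on the boundary of the admissible region, and it is not hyperbolic. A
phase--plane argument has to exclude orbits that tend to it. Here it needs no
separate treatment.

\begin{remark}
	For general scalars $G\neq0$ and $\Gamma>0$, put $A=G^2\Gamma$. In the time
	variable $At$ the moment equations are~\eqref{eq:moments}, with $y/G$ and
	$\beta/A$ in place of $y$ and $\beta$. The theorem thus applies whenever
	$\alpha\leq1$ and $\beta<A$.
\end{remark}

\subsubsection{Decay Rate}

The benefit of the inflation can be read off~\eqref{eq:solution}, which holds
for every initial condition, admissible or not. Let
\[
	\kappa=\tilde C(F_y)=(1-\alpha)\,\sigma(F_y),
\]
so that $\kappa=(1-\alpha)y^2$ for $\sigma=m^2$.

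\begin{proposition} \label{th:rate}
	Let $\beta<1$ and $\kappa>0$.
	\begin{enumerate}
		\item[(a)] For each $\kappa'\in(0,\kappa)$ there is a neighborhood of
		$F_y$ in $\R^2$ such that all solutions starting in it, including those
		with $C_0\leq0$, exist for all $t\geq0$ and satisfy
		\[
			|m(t)-y|\leq|m_0-y|\,e^{-\kappa't},\qquad
			|C(t)|\leq|C_0|\,e^{-2b\kappa't}.
		\]
		\item[(b)] For each admissible initial condition there is a constant
		$c\in(0,\infty)$ such that
		\[
			\lim_{t\to\infty}e^{\kappa t}(m(t)-y)=c\,(m_0-y),\qquad
			\lim_{t\to\infty}e^{2b\kappa t}C(t)=c^{2b}C_0 .
		\]
	\end{enumerate}
\end{proposition}

\begin{proof}
	(a) Choose $\delta>0$ such that $\tilde C>\kappa'$ on
	$Q=\{|m-y|<\delta,\ |C|<\delta\}$, and start in $Q$. As long as the solution
	stays in $Q$ we have $\tau(t)\geq\kappa't$, and~\eqref{eq:solution} gives the
	two estimates. They confine the solution to the compact subset
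	$\{|m-y|\leq|m_0-y|,\ |C|\leq|C_0|\}$ of $Q$. Hence it is global and never
	leaves $Q$.

	(b) The assumption $\kappa>0$ implies $\alpha<1$. By Theorem~\ref{th:main}
	the solution enters $Q$, and by~(a) it then converges exponentially. As
	$\tilde C$ is locally Lipschitz, $\tilde C-\kappa$ is integrable on
	$[0,\infty)$. Thus $\tau(t)-\kappa t$ has a finite limit $\tau_*$,
	and~\eqref{eq:solution} gives the claim with $c=e^{-\tau_*}$.
\end{proof}

For $\sigma=m^2$, the exponents $-\kappa$ and $-2b\kappa$ are the eigenvalues
computed in the proof of~\cite[Proposition~3.2]{AHV}. Part~(b) shows that
$\beta$ changes the exponential rate of the variance but not that of the mean.

\subsection{The Ensemble Dynamics in Higher Dimension} \label{ssec:ensemble}

For completeness we also prove the collapse of the ensemble and the convergence
of the residuals, which are the subject of~\cite[Propositions~3.4 and~3.5]{AHV}.
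As intended there, see~\cite[Section~4]{HIV}, $\vecsym{\Sigma}$ is a fixed
positive definite matrix. The argument is the usual energy estimate for a
preconditioned gradient flow; norms adapted to the model are used for the
classical EKI in~\cite{SS,BW}. We set
\[
	\vec{A}=\vec{G}^T\vecsym{\Gamma}\vec{G},\qquad
	\vec{P}=\vec{A}-\beta\vec{I},\qquad
	\|\vec{x}\|_{\vec{M}}^2=\vec{x}^T\vec{M}\vec{x},
\]
and denote the smallest eigenvalue of a symmetric matrix $\vec{M}$ by
$\lambda(\vec{M})$.

\begin{proposition} \label{th:ensemble}
	Let $\vecsym{\Sigma}$ be positive definite, $\alpha<1$ and
	$\beta<\lambda(\vec{A})$, and put $\mu=(1-\alpha)\lambda(\vecsym{\Sigma})$.
	For every initial ensemble, the solution of~\eqref{eq:ensemble} exists for
	all $t\geq0$. Each $\|\vec{e}^j(t)\|_{\vec{P}}$ is nonincreasing, and
	\[
		\|\vec{e}^j(t)\|_{\vec{P}}\leq
		e^{-\mu\lambda(\vec{P})t}\,\|\vec{e}^j(0)\|_{\vec{P}} .
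	\]
	If moreover $\vec{A}$ is positive definite and $\vec{u}^*$ is the minimizer
	of~\eqref{eq:Phi}, then
	\[
		\|\bar{\vec{u}}(t)-\vec{u}^*\|_{\vec{A}}\leq
		e^{-\mu\lambda(\vec{A})t}\,\|\bar{\vec{u}}(0)-\vec{u}^*\|_{\vec{A}},
	\]
	so that every $\vec{u}^j(t)$ tends to $\vec{u}^*$ exponentially.
\end{proposition}

\begin{proof}
	Let $\vec{u}^*$ be any minimizer of $\Phi$, so that
	$\nabla\Phi(\vec{u})=\vec{A}(\vec{u}-\vec{u}^*)$, and put
	$\vec{r}=\bar{\vec{u}}-\vec{u}^*$. Averaging~\eqref{eq:ensemble} and
	subtracting the average gives
	\[
		\dot{\vec{r}}=-\tilde{\vec{C}}\vec{A}\vec{r},\qquad
		\dot{\vec{e}}^j=-\tilde{\vec{C}}\vec{P}\vec{e}^j .
	\]
	If $\dot{\vec{x}}=-\tilde{\vec{C}}\vec{M}\vec{x}$ with $\vec{M}$ symmetric
	positive definite, then $\lambda(\tilde{\vec{C}})\geq\mu$ implies
	\[
		\ddt\|\vec{x}\|_{\vec{M}}^2
		=-2(\vec{M}\vec{x})^T\tilde{\vec{C}}(\vec{M}\vec{x})
		\leq-2\mu\|\vec{M}\vec{x}\|^2
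		\leq-2\mu\lambda(\vec{M})\|\vec{x}\|_{\vec{M}}^2 .
	\]
	With $\vec{M}=\vec{P}$ this proves the claims on $\vec{e}^j$ on the maximal
	interval of existence. In particular $\tilde{\vec{C}}$ is bounded there.
	Then $\vec{r}$ solves a linear equation with bounded coefficients and cannot
	blow up in finite time, so the solution is global. If $\vec{A}$ is positive
	definite, the choice $\vec{M}=\vec{A}$ gives the estimate for $\vec{r}$.
\end{proof}

\begin{remark}
	In~\cite[Proposition~3.4]{AHV} the monotonicity of the spread is stated in
	the Euclidean norm. This follows from Proposition~\ref{th:ensemble} when
	$\vec{P}$ is a multiple of the identity, for instance when $d=1$. In general
	it is false, as Section~\ref{ssec:exEnsemble} shows. The convergence
	statements are not affected, since all norms on $\R^d$ are equivalent.
\end{remark}

\section{Explicit Examples} \label{sec:examples}

\subsection{The Moment Dynamics} \label{ssec:exMoments}

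Take $\sigma=m^2$, $\alpha<1$ and $\beta<1$ in both of the following examples.

First let $y=m_0=0$, so that $\kappa=0$. Then $m\equiv0$ and $\dot C=-2bC^2$,
hence $C(t)=C_0/(1+2bC_0t)$. For $C_0>0$ the variance bound
in~\eqref{eq:bounds} is attained and the decay is not exponential. For $C_0<0$
the solution blows up in finite time. Thus neither part of
Proposition~\ref{th:rate} extends to $\kappa=0$, whereas Theorem~\ref{th:main}
covers this case.

Next consider $V=(m-y)^2+(E-y^2)^2$, the Lyapunov function suggested in the
proof of~\cite[Proposition~3.3]{AHV}. Let $y=2$. At the admissible point
$(m,E)=(1,3)$ we have $C=2$, $\tilde C=3-\alpha$, $\dot m=\tilde C$ and
$\dot E=2\tilde C\,(2\beta-1)$. Therefore
\[
	\ddt V=-2\dot m-2\dot E=2(3-\alpha)(1-4\beta),
\]
which is positive for $\beta<\frac14$. This range contains the value $\beta=-1$
used in the simulations of the moment equations in~\cite{AHV}.

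\subsection{A Two--Dimensional Ensemble} \label{ssec:exEnsemble}

Let $d=K=2$, $\alpha=\beta=0$, $\vecsym{\Gamma}=\vec{I}$ and
\[
	\vec{G}=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad
	\vecsym{\Sigma}=\begin{bmatrix}3&-2\\-2&3\end{bmatrix}.
\]
Take the four initial members $\pm\varepsilon(3,1)^T$ and
$\pm\varepsilon(1,0)^T$, with $\vec{u}^1(0)=\varepsilon(3,1)^T$ and
$\varepsilon>0$. Their mean is zero, and their covariance
\[
	\vec{C}(0)=\frac{\varepsilon^2}{2}\begin{bmatrix}10&3\\3&1\end{bmatrix}
\]
is positive definite. Since $\vec{P}\vec{e}^1(0)=\varepsilon(3,9)^T$, at $t=0$
we find
\[
	\ddt\|\vec{e}^1\|^2
	=-2(\vec{e}^1)^T(\vecsym{\Sigma}+\vec{C})\vec{P}\vec{e}^1
	=12\varepsilon^2-189\varepsilon^4 .
\]
This is positive for $\varepsilon\leq\frac14$. The Euclidean spread of this
member therefore increases initially, although all the hypotheses of
Proposition~\ref{th:ensemble} hold.

\section{Discussion and conclusions} \label{sec:conclusion}

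In one dimension the inflation multiplies both moment equations by the same
factor. It changes the speed along the admissible orbits but not the orbits
themselves. Global stability then amounts to $\tau(t)\to\infty$, and for
$\beta<1$ the uninflated variance is already large enough to guarantee this.
What the inflation adds, when it does not vanish at the target, is linear growth
of $\tau$. This gives exponential convergence and stability under perturbations
that make the variance negative. In higher dimension the preconditioner is a
matrix and cannot be absorbed into the time variable. For a positive definite
inflation, the energy estimate of Section~\ref{ssec:ensemble} takes the place of
the integrating factor.

\end{document}
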